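# On the worst-case rate of the modified Polak–Ribière–Polyak method with the Armijo line search for convex minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou [ANZIAM J., 55 (2014) E79–E89] proved that the modified Polak–Ribière–Polyak method drives the gradient to zero when the Armijo line search starts from the trial step $\tau\|g_k\|^2/\|d_k\|^2$. We ask how fast it minimizes a convex function that has a minimizer and an $L$-Lipschitz gradient, in terms of the initial distance to the solution set and independently of the dimension. For small $\tau L$ the error is $O(1/k)$. For large $\tau L$ this rate is lost: with the other line search parameters fixed, the best exponent $p$ in a bound $O(k^{-p})$ has exact order $(\tau L)^{-1/2}$. The slow convergence can last for $8^{n-3}$ iterations in $\mathbb R^n$, and in $\ell^2$ the iterates can tend to infinity. The examples never backtrack.

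*Subject class:* 90C25, 90C30, 65K05

*Keywords:* conjugate gradients; Armijo line search; convex minimization; worst-case rate

## Contents

1. Introduction
2. Convergence properties
3. Slowly convergent examples
4. Conclusions

## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathcal H,\tag{1}$$
where $\mathcal H$ is $\mathbb R^n$ or a real Hilbert space and $f$ is differentiable.

Write $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$. The modified Polak–Ribière–Polyak (MPRP) method of Zhang et al. [12] takes steps $s_k=\alpha_kd_k$, where $d_0=-g_0$ and
$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad
\beta_k=\frac{\langle g_k,y_{k-1}\rangle}{\|g_{k-1}\|^2},\qquad
\theta_k=\frac{\langle g_k,d_{k-1}\rangle}{\|g_{k-1}\|^2}.\tag{2}$$
Whatever the step sizes,
$$\langle g_k,d_k\rangle=-\|g_k\|^2.\tag{3}$$
Li and Zhou [8] fix $\rho,\delta\in(0,1)$ and $\tau>0$. They take for $\alpha_k$ the largest of the numbers $\sigma_k\rho^j$, $j=0,1,\dots$, such that
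$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_k\langle g_k,d_k\rangle,\qquad\text{where }\ \sigma_k=\tau\|g_k\|^2/\|d_k\|^2.\tag{4}$$
For a bounded level set in $\mathbb R^n$ and an $L$-Lipschitz gradient, they show that $\|d_k\|\le(1+2\tau L)\|g_k\|$. They deduce that $g_k\to0$, and that convergence to a nondegenerate minimizer is R-linear. These results hold for every $\tau$, as they do for steepest descent.

Steepest descent has a further guarantee. Let $f$ be convex with minimum $f^*$, and let $R$ be the distance from $x_0$ to the set of minimizers. If $d_k=-g_k$ and $x^*$ is a minimizer, then (4) gives
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k\big(f(x_k)-f^*\big)+\frac\tau\delta\big(f(x_k)-f(x_{k+1})\big);$$
compare Burachik et al. [4]. So for every $\tau$ the iterates stay bounded and $f(x_k)-f^*=O(LR^2/k)$, with a constant independent of the dimension. *Does the MPRP method keep this guarantee?*

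The closest results known to us do not decide the question. Wei et al. [11] studied convergence of function values for descent methods without assuming bounded iterates. Chan-Renous-Legoubin and Royer [5] obtained non-convex complexity bounds for a restarted conjugate gradient method. Das Gupta et al. [6] analysed the Polak–Ribière–Polyak and Fletcher–Reeves methods with exact line search on strongly convex functions, and computed examples on which a few iterations do no better than steepest descent. Bolte and Pauwels [3] constructed smooth convex functions on which steepest descent with exact line search has bounded iterates that do not converge.

We show that the answer is no, and that $\tau$ affects the exponent of the rate. Let $p^*$ be the supremum of all $p$ for which
$$f(x_k)-f^*\le CLR^2k^{-p}\qquad(k\ge1)\tag{5}$$
holds for all $n$, all $x_0\in\mathbb R^n$ and all convex $f$ with a minimizer and an $L$-Lipschitz gradient. The constant $C$ may depend only on $p$, $\tau L$, $\rho$ and $\delta$. We prove that $p^*=1$ if $\tau L\le\min\{1,2(1-\delta)\}$, whereas for all sufficiently large $\tau L$
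$$\frac{\delta}{\delta+2\sqrt{1+2\tau L}}\ \le\ p^*\ \le\ \frac{C_0}{\sqrt{\tau L}},\tag{6}$$
with $C_0$ depending only on $\delta$. Thus no positive exponent is valid for every $\tau$.

Section 2 proves the upper bounds on the error. Section 3 constructs the examples that give the second inequality in (6).

## 2 Convergence properties

We work under the following assumption, which does not require bounded level sets.

**Assumption 1.** The function $f$ is convex and attains its minimum $f^*$. Its gradient is Lipschitz continuous on $\mathcal H$ with constant $L$.

We use the standard inequalities [2]
$$\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\frac L2\|x'-x\|^2.\tag{7}$$
Put $\Delta_k=f(x_k)-f^*$, so that $\Delta_0\le LR^2/2$. If $g_K=0$ for some $K$, the method stops. We then set $x_k=x_K$ for $k>K$, and all sums below end at the index $K-1$.

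Convexity improves the bound $1+2\tau L$ of [8] to the order of its square root.

**Lemma 2.** *Let Assumption 1 hold and put $T=\sqrt{1+2\tau L}$. The MPRP method with the line search (4) satisfies*
$$\|d_k\|\le T\|g_k\|,\qquad \alpha_k\ge\underline\alpha:=T^{-2}\min\{\tau,\,2\rho(1-\delta)/L\}.$$
*If $\tau L\le2(1-\delta)$, then $\alpha_k=\sigma_k$ for all $k$.*

**Proof:** Let $\tilde y_k$ be the component of $y_k$ orthogonal to $d_k$. By (2),
$$\|g_k\|^2(d_{k+1}+g_{k+1})=\langle g_{k+1},\tilde y_k\rangle d_k-\langle g_{k+1},d_k\rangle\tilde y_k .$$
This vector is orthogonal to $g_{k+1}$. By Bessel's inequality its norm is at most $\|g_{k+1}\|\|d_k\|\|\tilde y_k\|$. Hence
$$\frac{\|d_{k+1}\|^2}{\|g_{k+1}\|^2}\le1+\frac{\|d_k\|^2\|\tilde y_k\|^2}{\|g_k\|^4}.\tag{8}$$
Since $f(x_{k+1})\le f(x_k)$, (7) gives $\|y_k\|^2\le2L\alpha_k\|g_k\|^2\le2\tau L\|g_k\|^4/\|d_k\|^2$. The first claim follows. By (7) again, the test in (4) accepts every step size up to $2(1-\delta)\|g_k\|^2/(L\|d_k\|^2)$. This gives the other two claims. ∎

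If the level set of $x_0$ has diameter $D$, then $\|g_k\|\ge\Delta_k/D$, and Lemma 2 gives $\Delta_k\le D^2/(\delta\underline\alpha k)$ in the usual way. A bound in terms of $R$ must also control how far the iterates move away from the solutions.

**Theorem 3.** *Let Assumption 1 hold and put $p=\delta/(\delta+2T)$. For every $\tau>0$, the MPRP method with the line search (4) satisfies*
$$\Delta_k\le LR^2(\delta\underline\alpha Lk)^{-p}\qquad(k\ge1).$$

**Proof:** Let $x^*$ be the minimizer nearest to $x_0$, and put $R_k=\|x_k-x^*\|$. We need only consider indices with $\Delta_{k+1}>0$. Convexity gives $\|g_k\|\ge\Delta_k/R_k$, so by (4) and Lemma 2,
$$\Delta_k-\Delta_{k+1}\ge\frac\delta T\|g_k\|\|s_k\|\ge\frac\delta T\,\frac{\|s_k\|}{R_k}\,\Delta_k .$$
Thus $\Delta_{k+1}\le\Delta_k\exp(-\delta\|s_k\|/(TR_k))$, while $R_{k+1}\le R_k\exp(\|s_k\|/R_k)$. Therefore $R_k\Delta_k^{T/\delta}$ is non-increasing.

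Put $E_k=\Delta_k/(LR^2)$. Since $E_0\le1$, we obtain $R_k\le RE_k^{-T/\delta}$ and $\|g_k\|\ge LRE_k^{1+T/\delta}$. Using (4) and Lemma 2 once more,
$$E_k-E_{k+1}\ge\delta\underline\alpha L\,E_k^{1+1/p}.$$
The function $E\mapsto E^{-1/p}$ is convex, so $E_{k+1}^{-1/p}\ge E_k^{-1/p}+\delta\underline\alpha L/p$. Summing and using $p<1$ completes the proof. ∎

For short trial steps the rate of steepest descent survives. The proof removes the momentum term by an auxiliary sequence, as Ghadimi et al. [7] do for the heavy ball method with constant coefficients.

**Theorem 4.** *Let Assumption 1 hold and let $\tau L\le\min\{1,2(1-\delta)\}$. The MPRP method with the line search (4) satisfies*
$$\Delta_k\le\frac{11R^2}{\tau(k+1)},$$
*and $\{x_k\}$ converges weakly to a minimizer.*

**Proof:** By Lemma 2, $\alpha_k=\sigma_k$. So $s_k=-\tau\pi_k$, where $\pi_k$ is the orthogonal projection of $g_k$ onto the line spanned by $d_k$, and $\|\pi_k\|=\|g_k\|^2/\|d_k\|$. Adding two instances of (7) gives
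$$\|y_k\|^2\le L\langle y_k,s_k\rangle\le-\langle y_k,\pi_k\rangle.$$
Hence $y_k$ lies in the ball with diameter $[0,-\pi_k]$. This has three consequences.

First, $\|\tilde y_k\|\le\|\pi_k\|/2$, so (8) gives $\frac45\tau\le\alpha_k\le\tau$. Second, $\xi_{k+1}:=1+\theta_{k+1}=-\langle y_k,\pi_k\rangle/\|\pi_k\|^2$ lies in $[0,1]$. Third, $|\beta_{k+1}|\le\frac14$, because
$$-\tfrac14\|g_k\|^2\le\langle g_k,y_k\rangle+\|y_k\|^2\le\langle g_k-\pi_k,\tilde y_k\rangle\le\tfrac12\|g_k-\pi_k\|\|\pi_k\|\le\tfrac14\|g_k\|^2 .$$

Define $A_k=\sum_{j\ge k}\alpha_j\beta_{k+1}\cdots\beta_j$. Then $A_k=\alpha_k+\beta_{k+1}A_{k+1}$ and $\frac7{15}\tau\le A_k\le\frac43\tau$. Put $\hat x_0=x_0$ and
$$\hat x_k=x_k+\beta_kA_kd_{k-1}=x_{k-1}+A_{k-1}d_{k-1}\qquad(k\ge1).\tag{9}$$
With $\xi_0=1$ and $g_{-1}=0$, formula (2) becomes
$$\hat x_{k+1}=\hat x_k-A_k\bar g_k,\qquad\bar g_k=\xi_kg_k+(1-\xi_k)g_{k-1}.$$

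Let $x^*$ be any minimizer. We pair the first expression in (9) with $g_k$ and the second with $g_{k-1}$. Convexity, (3), $|\theta_k|\le1$ and $\Delta_{k-1}\ge\Delta_k$ then give
$$\langle\bar g_k,\hat x_k-x^*\rangle\ge\Delta_k-\tfrac43\tau\|g_{k-1}\|^2.$$
This also holds for $k=0$. Therefore
$$\|\hat x_{k+1}-x^*\|^2\le\|\hat x_k-x^*\|^2-\tfrac{14}{15}\tau\Delta_k+\tfrac{16}9\tau^2\big(\|g_k\|^2+3\|g_{k-1}\|^2\big).\tag{10}$$
By (7), $\Delta_k-\Delta_{k+1}\ge\frac12\alpha_k\|g_k\|^2\ge\frac25\tau\|g_k\|^2$. Thus $\tau^2\sum_k\|g_k\|^2\le\frac52\tau\Delta_0\le\frac54R^2$. Summing (10) for the minimizer nearest to $x_0$ yields $\frac{14}{15}\tau\sum_k\Delta_k\le\frac{89}9R^2$. The rate follows because $\Delta_k$ is non-increasing.

By (10), $\|\hat x_k-x^*\|$ converges for every minimizer $x^*$. So does $\|x_k-x^*\|$, since $\hat x_k-x_k\to0$. Every weak cluster point of $\{x_k\}$ is a minimizer, since $\Delta_k\to0$. By Opial's lemma [2], these two properties imply weak convergence. ∎

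## 3 Slowly convergent examples

We now show that the exponent in Theorem 3 has the right order. As in Powell's counterexamples [9], we prescribe the gradients first and find the function afterwards.

The iterates zigzag along a straight line that is nearly orthogonal to the gradients, so they travel far while $f$ hardly decreases. They then turn into a new dimension and repeat the motion over a longer distance with smaller gradients.

A *run* is a list of points $x_k$, vectors $g_k$ and $d_k$, and numbers $f_k$ that satisfy (2), (3) and
$$s_k=\sigma_kd_k,\qquad f_{k+1}\le f_k+\delta\langle g_k,s_k\rangle .\tag{11}$$
Its first direction need not be $-g_0$. Runs are preserved by isometries, by adding a constant to the values, and by the scaling $(x,g,d,f)\mapsto(\chi x,\chi g,\chi d,\chi^2f)$. Put
$$B(j,k)=f_j-f_k-\langle g_k,x_j-x_k\rangle .$$
For any three indices,
$$B(j,k)=B(l,k)+f_j-f_l-\langle g_k,x_j-x_l\rangle.\tag{12}$$

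The following interpolation result is known [1, 10]. We recall a proof because we use the construction.

**Lemma 5.** *Let $(x_k,g_k,f_k)$ be a family with bounded $g_k$ and $B(j,k)\ge\|g_j-g_k\|^2/(2L)$ for all $j,k$. Then some convex $f$ with $L$-Lipschitz gradient has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. If the family is finite, $f$ can be chosen with bounded level sets.*

**Proof:** Put $z_k=x_k-g_k/L$ and
$$F(z)=\sup_k\big\{f_k-\|g_k\|^2/(2L)+\langle g_k,z-z_k\rangle\big\}.$$
The hypothesis says that the $j$th term attains the supremum at $z_j$. So $F$ is finite and $g_j\in\partial F(z_j)$. The Moreau envelope $f(x)=\min_z\{F(z)+\frac L2\|x-z\|^2\}$ has the required properties. For a finite family, first replace $F$ by $\max\{F,\|\cdot\|-C\}$, with $C$ so large that nothing changes near the points $z_k$. ∎

From now on $\tau=t^2$ with $t$ large, and $\varepsilon=t^{-2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $t$ or on the number of steps.

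In a plane with orthonormal basis $u,v$, write
$$x=tUu+Vv,\qquad g=-\frac Gt\,u+hv,\qquad d=-g+\frac tw\,g^\perp,\qquad g^\perp=hu+\frac Gt\,v .$$
We call $(G,h,w)$ the *state*. Here $\sigma=w^2/(1+\varepsilon w^2)$, so the step $s=\sigma d$ changes the coordinates by
$$U'-U=\frac{w(h+\varepsilon Gw)}{1+\varepsilon w^2},\qquad V'-V=\frac{w(G-hw)}{1+\varepsilon w^2}.\tag{13}$$
If the next gradient $g'$ lies in the same plane, then $\langle g',y\rangle d-\langle g',d\rangle y=(d_uy_v-d_vy_u)g'^\perp$, where subscripts denote components. Hence (2) reads
$$\frac w{w'}=\frac{(h+\varepsilon Gw)(h'-h)+\varepsilon(G-hw)(G'-G)}{h^2+\varepsilon G^2}.\tag{14}$$
These formulas and $\langle g,x\rangle=-GU+hV$ make sense at $\varepsilon=0$. There, with $r=hw$, they reduce to
$$U'-U=r,\qquad V'-V=w(G-r),\qquad\langle g,s\rangle=-r^2,\qquad\frac w{w'}=\frac{h'}h-1.\tag{15}$$

The next lemma gives the straight motion.

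**Lemma 6.** *Fix $\delta\in(0,1)$. Let $\eta>0$ be small enough, and then let $\lambda\in(0,\eta/2)$ be small enough. Put $W=(1-\eta)/(\eta-\lambda)$. For all large $t$ and every $N\ge1$ there is a planar run of $m=6N+2$ steps, with points and values for $0\le k\le m$ and states for $0\le k<m$, such that:*

1. *$c\le h_k\le C$, $\ 0\le G_k\le C$, $\ |V_k|\le C$ and $c\le f_k-f_{k+1}\le C$;*
2. *$U_k-U_0\ge ck$ and $U_m-U_k\ge c(m-k)$;*
3. *$B(j,k)\ge0$ for all $j\le m$ and $k<m$, and $B(j,k)\ge c$ if $j=m$ or $g_j\ne g_k$;*
4. *the first and last states do not depend on $N$. The first has $h_0=w_0=1$. The last is $(0,2\lambda/3,\bar w)$, where $\bar w\to3W$ as $t\to\infty$.*

**Proof:** *Step 1: a cycle at $\varepsilon=0$.* Put $\kappa=(1-\delta)/5$ and $b=1+\kappa$. Consider six states with a common value of $G$ and the following values of $h$ and $w$.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
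|---|---|---|---|---|---|---|
| $h_i$ | $1$ | $b/\kappa$ | $1$ | $1/b$ | $\zeta$ | $\eta$ |
| $w_i$ | $1$ | $\kappa$ | $-\kappa b$ | $b^2$ | $-b^2/(1-b\zeta)$ | $(1-\eta)/\eta$ |
| $r_i$ | $1$ | $b$ | $-\kappa b$ | $b$ | $-b^2\zeta/(1-b\zeta)$ | $1-\eta$ |

With indices modulo 6, the last relation in (15) holds for the transition from $i$ to $i+1$ whenever $i\ne4$. For $i=4$ it reads
$$\frac{b^2\eta}{(1-b\zeta)(1-\eta)}=1-\frac\eta\zeta.$$
For small $\eta$, the intermediate value theorem gives a solution $\zeta\in(\eta,2\eta)$.

Take $G=\sum w_ir_i/\sum w_i$, so that $V$ returns to $V_0=0$ after six steps. In the identity
$$(G-1)\sum w_i=\sum w_i(r_i-1),$$
the terms with $i\le3$ on the right are non-negative, the term $i=4$ exceeds $1$, and the term $i=5$ equals $\eta-1$. So the right side is positive. It stays bounded as $\eta\to0$, while $\sum w_i\to\infty$. Thus $G>1$ and $G\to1$.

For small $\eta$ we therefore have $G<b$, and $V$ decreases in steps 1 to 4. Also $0<V_1-V_0\to0$ and $V_1-V_2\to\kappa^2$. Hence
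$$V_5<V_4<V_3<V_2<V_0<V_1,\qquad h_5<h_4<h_3<h_2=h_0<h_1 .$$
So there is a convex piecewise linear function $\phi$ with slope $h_i$ near $V_i$. It has one kink, which we may place freely, in each of the intervals $(V_5,V_4)$, $(V_4,V_3)$, $(V_3,V_2)$ and $(V_0,V_1)$.

Let $\Phi=-GU+\phi(V)$. In step $i$ this function changes by $-r_i^2+D_i$, where
$$D_i=\phi(V_{i+1})-\phi(V_i)-h_i(V_{i+1}-V_i)\ge0 .$$
Wherever the kinks are, as $\eta\to0$,
$$\sum D_i=\sum r_i(r_i-G)\to\kappa b(3+\kappa b)<5\kappa=1-\delta .$$
For $i=0,1,3,5$ we have $r_i\ge1-\eta$, so $D_i<(1-\delta)r_i^2$ when $\eta$ is small. Fix such an $\eta$. Placing the first kink close to $V_5$ and the third close to $V_3$ gives the same inequality for $i=4$ and $i=2$. Thus the values of $\Phi$ satisfy the inequality in (11) strictly.

*Step 2: the cycle for small $\varepsilon>0$.* Keep $w_0=1$ and all $h_i$ with $i\neq1$. Define $w_1,\dots,w_6$ by (14), and regard $w_0/w_6=1$ and $V_6=V_0$ as equations for $(h_1,G)$.

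At $\varepsilon=0$, the quantity $w_0/w_6=\prod(h_{i+1}/h_i-1)$ does not involve $G$. It involves $h_1$ only through the factor $-(h_1-1)^2/h_1$, whose derivative is non-zero. Moreover $\partial V_6/\partial G=\sum w_i>0$. The Jacobian is therefore nonsingular, and the implicit function theorem gives an exact cycle that tends to the one above as $\varepsilon\to0$. We keep the kinks of $\phi$ fixed. All strict inequalities of Step 1 persist.

Run through this cycle $N$ times, with $f_k=\Phi(x_k)$ for $k<6N$. For $j,k<6N$,
$$B(j,k)=\phi(V_j)-\phi(V_k)-h_k(V_j-V_k).$$
This is non-negative. It is at least $c$ when $h_j\ne h_k$, since a kink then lies strictly between $V_j$ and $V_k$.

*Step 3: two final steps with small gradients.* Put $f_{6N}=\Phi(x_{6N})+\nu$, where the constant $\nu>0$ is small enough to preserve (11). Prescribe $g_{6N}=\lambda v$ and $g_{6N+1}=\frac23\lambda v$. At $\varepsilon=0$, (15) gives $w_{6N}=-W$ and $w_{6N+1}=3W$. The two increments of $(U,V)$ are then
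$$(-\lambda W,\,-\lambda W^2)\quad\text{and}\quad(2\lambda W,\,-6\lambda W^2).$$
They tend to zero with $\lambda$, since $W\le2/\eta$.

Fix $\delta'$ with $\max\{\delta,\frac23\}<\delta'<1$, and put $f_{k+1}=f_k+\delta'\langle g_k,s_k\rangle$ in these two steps. For $j,k\ge6N$,
$$B(j,k)=\begin{cases}\sum_{k\le i<j}(h_k-\delta'h_i)(V_i-V_{i+1}),&j>k,\\[2pt] \sum_{j\le i<k}(\delta'h_i-h_k)(V_i-V_{i+1}),&j<k,\end{cases}\tag{16}$$
and every term is positive. If $k<6N\le j$, convexity of $\Phi$ gives $B(j,k)\ge f_j-\Phi(x_j)$, which exceeds $\nu/2$ for small $\lambda$. If $j<6N\le k$, then
$$B(j,k)\ge f_{6N-1}-f_{6N}-\lambda|V_j-V_k|,$$
which is positive for small $\lambda$.

These lower bounds involve finitely many quantities, which do not depend on $N$ and have positive limits as $t\to\infty$. This proves property 3. Properties 1 and 4 follow from the construction and (11). Property 2 holds because all initial and all final partial sums of $(r_0,\dots,r_5)$ are positive, the final partial sums of $(-\lambda W,2\lambda W)$ are positive, and $\lambda W$ is small. ∎

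The next lemma joins the end of such a run to a smaller copy of its beginning, in a new plane. Denote the first gradient and direction of the run by $g^\circ,d^\circ$, and the last by $g,d$.

**Lemma 7.** *Let $e$ be a unit vector orthogonal to $u$ and $v$. Let $\eta$, and then $\lambda$, be small enough. For all large $t$ there are $\chi\in[c,\frac14]$ and a linear isometry $Q$ from $\operatorname{span}\{u,v\}$ into $\operatorname{span}\{u,v,e\}$ with the following properties.*

1. *If $g,d$ are followed by the gradient $g'=\chi Qg^\circ$, then (2) gives $d'=\chi Qd^\circ$.*
2. *The matrix*
$$M=\begin{pmatrix}\langle u,Qu\rangle&\langle u,Qv\rangle\\ \langle v,Qu\rangle&\langle v,Qv\rangle\end{pmatrix}$$
*has an eigenvalue $\mu\in(\frac12,1)$ such that, for all $l\ge1$,*
$$\|M^l\|\le C\mu^l,\qquad(M^l)_{11}\ge c\mu^l,\qquad(M^l)_{12}\ge c\mu^l,\qquad(M^l)_{21}\le-c\mu^l.\tag{17}$$
3. *Some $z\in\operatorname{span}\{u,v,e\}$ is orthogonal to the range of $Q$ and has $\langle u,z\rangle\ge c$, $\langle v,z\rangle=-1$ and $\|z\|\le C$.*

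**Proof:** We have $g=\gamma v$ and $d=\gamma(\omega u-v)$, where $\gamma=2\lambda/3$ and $\omega=t/\bar w$. For $Y\in[3W,6W]$, put
$$g'=\gamma(v+Ya),\qquad a=\tfrac35u+\tfrac1{10}v+\tfrac{\sqrt{63}}{10}e .$$
Then $\|a\|=1$ and $\|u-\frac35a\|=\frac45$. The coefficients in (2) are
$$\beta=Y\big(Y+\tfrac1{10}\big),\qquad\theta=\tfrac35Y\omega-1-\tfrac1{10}Y.$$
So, uniformly in $Y$,
$$\frac{d'}{\gamma\omega}\to Y^2\big(u-\tfrac35a\big)+\tfrac1{10}Yu\qquad(t\to\infty).\tag{18}$$

A small $\eta$ makes $W\ge(1-\eta)/\eta$ large. For large $t$, the ratio $\|d'\|/(t\|g'\|)$ is then close to $\frac45$ at $Y=3W$ and close to $\frac85$ at $Y=6W$. Choose $Y$ such that $\|d'\|=\sqrt{1+t^2}\,\|g'\|$.

Put $\chi=\|g'\|/\|g^\circ\|$. By (3) and $w_0=1$, the pairs $(g',d')$ and $(\chi g^\circ,\chi d^\circ)$ have the same Gram matrix. This defines $Q$ and proves property 1. Also $\gamma/2\le\chi\le\gamma(1+12/\eta)$, and the upper bound is at most $\frac14$ for small $\lambda$.

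As $t\to\infty$, we have $g^\circ\to v$ and $d^\circ/t\to u$. So for small $\eta$ and large $t$, the vector $Qv$ is close to $a$, and by (18) $Qu$ is close to $\frac54(u-\frac35a)$. Hence $M$ is as close as we wish to
$$\begin{pmatrix}4/5&3/5\\-3/40&1/10\end{pmatrix},$$
whose eigenvalues are $(9\pm\sqrt{31})/20\approx0.73,\ 0.17$. The eigenvalues of $M$ therefore satisfy $0<\mu'<\frac14$ and $\frac12<\mu<M_{11}$. Now (17) follows from
$$M^l=\mu^lI+\frac{\mu^l-(\mu')^l}{\mu-\mu'}(M-\mu I),$$
since the fraction lies between $\mu^{l-1}$ and $4\mu^l$.

Finally, define $z$ by
$$\langle v,z\rangle=-1,\qquad\langle a,z\rangle=1/Y,\qquad\langle u,z\rangle=(\theta/\beta-1)/\omega.$$
Substitution gives $\langle g',z\rangle=\langle d',z\rangle=0$. Since $\langle u,z\rangle=\frac35(Y+\frac1{10})^{-1}+O(1/t)$, property 3 holds. ∎

We can now prove the main result.

**Theorem 8.** *For each $\delta\in(0,1)$ there are constants $a_0,c_0,C_0>0$ such that the following holds for the MPRP method with the line search (4), whenever $\tau L\ge a_0$ and $\rho\in(0,1)$.*

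1. *There are a function $f$ on $\ell^2$ satisfying Assumption 1 and a starting point for which every first trial step is accepted, $\|x_k\|\to\infty$, and*
$$f(x_k)-f^*\ge c_0(\tau L)^{-3/2}\,LR^2\,k^{-C_0/\sqrt{\tau L}}>0\qquad\text{for all }k\ge1.\tag{19}$$
2. *For every $n\ge3$ there are a function $f$ on $\mathbb R^n$, satisfying Assumption 1 and having bounded level sets, and a starting point for which the inequalities in (19) hold for $1\le k\le8^{n-3}$.*

**Proof:** Multiplying $f$ by a constant and dividing $\tau$ by the same constant changes neither the iterates nor $(f(x_k)-f^*)/(LR^2)$. It therefore suffices to treat $\tau=t^2$ for all large $t$, with $L$ equal to a constant $L_0$ that depends only on $\delta$. Fix $\eta$ and $\lambda$ as in Lemmas 6 and 7.

*Step 1: the stages.* Let $u_0,v_0,e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Obtain $(u_{i+1},v_{i+1})$ from $(u_i,v_i,e_i)$ in the way that $(Qu,Qv)$ is obtained from $(u,v,e)$. Since $e_j$ is orthogonal to $u_i$ and $v_i$ for $j\ge i$,
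$$\begin{pmatrix}\langle u_i,u_j\rangle&\langle u_i,v_j\rangle\\ \langle v_i,u_j\rangle&\langle v_i,v_j\rangle\end{pmatrix}=M^{j-i}\qquad(j\ge i).\tag{20}$$

Let $q\in[\frac12,1)$, to be chosen in Step 4. For $i\ge1$, *stage $i$* is the run of Lemma 6 with $N=\lceil(q/\chi^2)^i\rceil$, written in the basis $u_i,v_i$ and scaled by $\chi^i$. We translate it, and shift its values, so that it begins at the last point and value of stage $i-1$.

Stage 0 has four steps and starts the method. For a large constant $\Lambda$, put $P=(\Lambda-\lambda)\bar w/3$, $x_0=0$, $f_0=0$ and
$$g_0=-\frac Pt\,u_0,\qquad g_1=\Lambda v_0,\qquad g_2=\lambda v_0,\qquad g_3=\tfrac23\lambda v_0 .$$
Put $d_0=-g_0$, and $f_{k+1}=f_k+\delta'\langle g_k,s_k\rangle$ for $k\le3$. By (2), $d_1=-\Lambda v_0+(t\Lambda^2/P)u_0$, so $w_1=P/\Lambda$. Then (14) gives $w_2=-\bar w/3$ and $w_3=\bar w$. Thus stage 0 ends in the same state as the run of Lemma 6.

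By Lemma 7, the stages join into one infinite run. Let stage $i$ consist of the indices $K_i\le k<K_{i+1}$, and put $m_i=K_{i+1}-K_i$. Then
$$q^i\le m_i\chi^{2i}\le14q^i\qquad(i\ge0).\tag{21}$$

We check that stage 0 has property 3 of Lemma 6. For distinct $j,k\ge1$ this follows from (16). For $k\ge1$ we have $B(0,k)=B(1,k)+\delta'P^2$, since $\langle g_k,s_0\rangle=0$. By (13), $\langle g_0,s_1\rangle=\langle g_1,s_1\rangle$, so $B(2,0)\ge B(1,0)=(1-\delta')P^2$. The steps $s_2,s_3$ do not depend on $\Lambda$. Hence for $j=3,4$,
$$B(j,0)\ge(1-\delta')P^2-CP-C,$$
with $C$ independent of $\Lambda$. This is at least $1$ for large $\Lambda$.

In stage 0 the increments of $U$ are $P$, $P$, $-\lambda W$ and $2\lambda W$, up to terms that vanish as $t\to\infty$. So the second inequality of property 2 of Lemma 6 also holds there.

*Step 2: gradients and displacements from different stages.* A *leg* is an initial or final segment of a stage $j\ge1$, or a final segment of stage $j=0$. A leg of $l$ steps in stage $j$ has displacement and change of value
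$$S=\chi^j(tUu_j+Vv_j),\qquad \partial f\in[-Cl\chi^{2j},\,0],\qquad\text{where } U\ge cl,\quad|V|\le CU .$$
Here $\partial f$ denotes the last value of the leg minus its first value. Let $k\ge1$ belong to a stage $i\ne j$, so that $g_k=\chi^i(hv_i-(G/t)u_i)$ with $c\le h\le C$ and $0\le G\le C$. By (17) and (20),
$$\langle g_k,S\rangle=\chi^{i+j}U\big(th\langle v_i,u_j\rangle+O(\mu^{|i-j|})\big).$$
For large $t$ the first term dominates. If $j<i$, this gives
$$\langle g_k,S\rangle\ge ctl\chi^{i+j}\mu^{i-j}\ge0.\tag{22}$$
If $j>i$, then $\mu\ge\chi$ gives $\langle g_k,S\rangle\le-ctl\chi^{2j}$, and hence
$$\langle g_k,S\rangle\le\partial f.\tag{23}$$

For $k=0$ and $j\ge1$, we have instead
$$\langle g_0,S\rangle=-P\chi^j\big(U\langle u_0,u_j\rangle+t^{-1}V\langle u_0,v_j\rangle\big)\le-cPl\chi^{2j}.$$
The constant here and that in the bound for $\partial f$ come from Lemmas 6 and 7, so they do not depend on $\Lambda$. We fix $\Lambda$ so large that (23) also holds for $k=0$.

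*Step 3: the interpolation inequalities between iterates.* Let $k$ lie in stage $i$ and let $k'$ lie in stage $i'$.

If $i'=i$, property 3 of Lemma 6 gives $B(k',k)\ge0$, and $B(k',k)\ge c\chi^{2i}$ unless $g_{k'}=g_k$.

If $i'>i$, the path from $x_{K_{i+1}}$ to $x_{k'}$ consists of legs of stages after $i$. By (12) and (23),
$$B(k',k)\ge B(K_{i+1},k)\ge c\chi^{2i}.$$

If $i'<i$, the path from $x_{k'}$ to $x_{K_i}$ consists of legs of stages before $i$. By (12) and (22),
$$B(k',k)\ge B(K_i,k)+f_{k'}-f_{K_i}\ge c\chi^{2i'}.$$

Since $\|g_{k'}-g_k\|\le C\chi^{\min\{i,i'\}}$, in all cases
$$B(k',k)\ge c\|g_{k'}-g_k\|^2.\tag{24}$$

*Step 4: a minimizer.* By (21), the values decrease to a finite limit $f_*$, and
$$\frac{cq^i}{1-q}\le f_k-f_*\le\frac{Cq^i}{1-q}\qquad\text{for $k$ in stage }i.\tag{25}$$
We add the data $x_*=t^2z$, $g_*=0$ and $f_*$, where $z\in\operatorname{span}\{u_0,v_0,e_0\}$ comes from Lemma 7. For $k$ in stage $i$ we have $B(k,*)\ge f_k-f_{k+1}\ge c\chi^{2i}$. By (12) and $B(K_i,k)\ge0$,
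$$B(*,k)\ge\langle g_k,x_{K_i}-x_*\rangle-(f_{K_i}-f_*).$$

We claim that the inner product is at least $ctq^i$. For $i=0$ it equals $-t^2\langle g_k,z\rangle$, and the claim follows from property 3 of Lemma 7. For $i\ge1$ we have $\langle g_k,z\rangle=0$, so it equals $\langle g_k,x_{K_i}-x_0\rangle$. By (22), each earlier stage contributes a non-negative amount. By (21) and (22), stage $i-1$ contributes at least $ctm_{i-1}\chi^{2i-1}\mu\ge ctq^i$. This proves the claim, and so
$$B(*,k)\ge q^i\Big(ct-\frac C{1-q}\Big).$$

None of the constants depends on $q$. Choose $q=1-\Gamma/t$, where $\Gamma=2C/c$ with the constants of the last display. For large $t$ we then have $q\ge\frac12$ and $B(*,k)\ge q^i\ge\chi^{2i}$. Thus (24) extends to the index $*$.

Lemma 5 now gives a convex function $f$ that interpolates all the data. Its gradient has a Lipschitz constant $L_0$ that does not depend on $t$. The point $x_*$ minimizes $f$, so $f^*=f_*$ and $R\le Ct^2$. By (11), the MPRP method started at $x_0$ accepts every first trial step and generates our run.

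*Step 5: the rate.* Since $q/\chi^2\ge8$, (21) shows that an index $k\ge1$ lies in a stage $i\le1+\log_8k$. Using (25) and $\ln(1/q)\le2(1-q)$, we get
$$f(x_k)-f^*\ge ctq^i\ge ctk^{-\Gamma/t}\ge ct^{-3}R^2k^{-\Gamma/t}.$$
As $\tau L=L_0t^2$, this is (19). Moreover, by convexity,
$$\|x_k-x_*\|\ge\frac{f(x_k)-f^*}{\|g_k\|}\ge c\Big(\frac q\chi\Big)^i\to\infty .$$

For part 2, keep only the index $*$ and the indices $k\le8^{n-3}$. The latter lie in stages $i\le n-2$. So all these data lie in the $n$-dimensional space spanned by $u_0,v_0,e_0,\dots,e_{n-3}$. Apply the finite case of Lemma 5 in that space. ∎

**Corollary 9.** *If $\tau L\le\min\{1,2(1-\delta)\}$, then $p^*=1$. If $\tau L\ge a_0$, then (6) holds.*

**Proof:** The inequalities (6) follow from Theorem 3 and from part 2 of Theorem 8 with $n\to\infty$.

In the first case, Theorem 4 gives $p^*\ge1$. For the converse, fix a large $k$ and take $f(x)=x^2/(4k\tau)$ on $\mathbb R$. The method is then steepest descent with step $\tau$, and
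$$f(x_k)=\frac{R^2}{4k\tau}\Big(1-\frac1{2k}\Big)^{2k}\ge\frac{R^2}{16k\tau}.$$
So (5) fails for every $p>1$. ∎

## 4 Conclusions

On smooth convex problems, the MPRP method with the line search (4) has the dimension-free $O(1/k)$ guarantee of steepest descent when $\tau L\le\min\{1,2(1-\delta)\}$. For large $\tau L$ and fixed $\delta$, its worst-case exponent has exact order $(\tau L)^{-1/2}$, and in infinite dimensions its iterates may have no weak cluster point. This happens even though the directions satisfy a uniform angle condition and the step sizes are bounded below.

The constants in Theorem 8 have not been computed or optimized. We have not determined the value of $\tau L$ at which the exponent first drops below one.
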